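# Contextualized Personalized Federated Learning: Near-Optimal Convergence under Client Reassignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *CGPFL* framework of Tang, Guo and Guo, each of $N$ clients regularizes its personalized model toward one of $K$ server models, and clients may change server model during training. The existing convergence theorem has an error floor, assumes bounded parameters, gradients and diversity, and relies on the clustering becoming constant. We remove these restrictions with a new algorithm, *CGPFL-Fuse*. For $L$-smooth non-convex losses, penalty $\lambda>L$, gradient variance $\sigma^2$ and initial gap $\Delta$, it reaches an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ rounds, with every client assigned to an exactly nearest server model. When noise dominates, each client uses $\widetilde O\big(K\sigma^2L\Delta/(N\varepsilon^4)+\sigma^2/\varepsilon^2\big)$ stochastic gradients. We prove that both terms are necessary, even if the final partition is known in advance. In the normalization of *CGPFL*, the rate with $n$ gradients per client improves from $1/\sqrt{KNn}$ plus a floor to $\widetilde O\big(1/(K\sqrt{Nn})\big)$, which is also optimal up to logarithms.

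## 1 Introduction

Personalized federated learning (PFL) gives each client its own model while letting clients share information. Tang, Guo and Guo [2022] proposed sharing through $K$ *contexts*. Each context has a generalized model on the server, and $k$-means on the client models decides who belongs to it. Their main result, Theorem 4.1, states a rate of $O(1/\sqrt{KNRT})$ after $T$ rounds of $R$ local steps, up to a floor set by the accuracy of the local solver.

That analysis leaves open the effect of moving clients between contexts. It writes consecutive assignment matrices as $P^{t+1}=P^tQ^t$, which is possible only if no context is split. It then argues informally that $Q^t$ is the identity after a few rounds.

Reassignment is the main obstacle to a speedup in $N$. Noise in a generalized model averages out over its clients, but the decision to move a client rests on that client's samples alone. Making this decision to accuracy $\varepsilon$ in every round costs as much as training without collaboration.

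Our starting observation is that much less accuracy is needed. Moving a client across the boundary between two generalized models at distance $s$ lowers its regularized loss by order $Ls^2$. The decision therefore tolerates a gradient error of order $Ls$. We keep $s$ large by fusing contexts that come too close, and we pay for the fusions with the entropy of the partition.

The contributions are as follows.

- We prove convergence under unrestricted reassignment, with no error floor and a linear speedup in $N$. We assume no planted clusters, separation, warm start, or bounded heterogeneity. To our knowledge, the best earlier bound applicable in this generality is $O(\sigma^2L\Delta/\varepsilon^4)$ gradients per client. We reduce this leading term by a factor $N/K$, up to logarithms.
- In the normalization of Tang et al., we improve the stated speedup from $\sqrt K$ to $K$.
- We prove matching lower bounds for all randomized algorithms. They show that reassignment costs only logarithmic factors. They also show that when stationarity is averaged over clients, $K$ contexts slow worst-case convergence by $\sqrt K$.

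## 2 Related Work

One line of clustered FL assumes well-separated true clusters and recovers them. *IFCA* [Ghosh et al., 2020] does so for strongly convex losses from a good initialization. Werner et al. [2023] treat non-convex losses under gradient similarity and separation conditions. Other analyses take the partition as known [Lyu et al., 2022] or condition on it being fixed [Pramanik et al., 2026]. The case $K=1$ of our problem is *pFedMe* [Dinh et al., 2020].

The closest works allow the partition to change without assuming separation. Ding et al. [2024] prove an $O(1/T)$ rate for a generalized Lloyd method with exact gradients and function values, and we use their stationarity measure. Ma et al. [2022] allow noise, but assume convexity and bounded gradients, and their bound has a heterogeneity floor and no speedup in $N$. The stochastic proximal method of Xu et al. [2019] allows non-convex regularizers. Applied to the stacked personalized models with an exact $k$-means solver, it needs $O(\sigma^2L\Delta/\varepsilon^4)$ gradients per client.

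Several of our tools are known. Centroid merging is due to Ward [1963]. Distortion plus entropy is the objective of entropy-constrained quantization [Chou et al., 1989], and de Garrido et al. [1995] merge clusters under it. Multilevel Monte Carlo [Giles, 2008; Blanchet and Glynn, 2015] was applied to Moreau envelopes by Asi et al. [2021]. Our confidence boosting follows Nemirovski and Yudin [1983]. The new step is to combine entropy-controlled fusion with the gain from reassignment, so that coarse individual estimates suffice.

## 3 Problem Formulation

Client $i\in[N]$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and $K\le N$. A *state* consists of generalized models (centers) $\Omega=(\omega_k)$ and an assignment $c:[N]\to[K]$. Write $C_k=c^{-1}(k)$, $N_k=|C_k|$ and $w_k=N_k/N$. Empty contexts are discarded, and sums over $k$ range over the nonempty ones. The two levels of *CGPFL* are the minimizations over $\Theta=(\theta_i)$ and over $(\Omega,c)$ of

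$$
\frac1N\sum_i f_i(\theta_i)+\frac\lambda2\,G(\Theta,\Omega,c),\qquad G=\frac1N\sum_i\|\theta_i-\omega_{c(i)}\|^2 .
$$

If $f_i$ is $L$-smooth and $\lambda>L$, the problem $\min_\theta f_i(\theta)+\frac\lambda2\|\theta-\omega\|^2$ has a unique solution $\hat\theta_i(\omega)$. Its value $M_i(\omega)$ is the Moreau envelope, with gradient

$$
g_i(\omega)=\lambda\big(\omega-\hat\theta_i(\omega)\big)=\nabla f_i\big(\omega-g_i(\omega)/\lambda\big). \tag{1}
$$

The objective of a state and the gradient of a context are

$$
\Phi(\Omega,c)=\frac1N\sum_iM_i(\omega_{c(i)}),\qquad \bar g_k=\frac1{N_k}\sum_{i\in C_k}g_i(\omega_k).
$$

We measure an output $(\Theta,\Omega,c)$ by

$$
\mathcal S_1=\sum_kw_k\|\bar g_k\|^2,\qquad 
\mathcal S_2=\sum_kw_k^2\|\bar g_k\|^2,\qquad 
\mathcal P=\frac{\lambda^2}N\sum_i\|\theta_i-\hat\theta_i(\omega_{c(i)})\|^2 .
$$

Here $\mathcal S_1$ is the client-averaged measure of Ding et al., and $\mathcal P$ is the personalization error. The measure $\mathcal S_2$ gives the normalization of Tang et al., since at $\theta_i=\hat\theta_i(\omega_{c(i)})$,

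$$
\frac1K\|\nabla_\Omega G\|^2=\frac{4\,\mathcal S_2}{K\lambda^2}. \tag{2}
$$

Their appendix scales $\bar g_k$ by $2/(N\lambda)$ instead of $2w_k/\lambda$, which gives a quantity no larger than (2).

We require two further properties. Each $\theta_i$ must be nearest to its own center. Also, $\Phi$ must not end appreciably above its initial value, which rules out simply collapsing a useful clustering to one context.

## 4 Design of *CGPFL-Fuse*

### 4.1 *CGPFL-Fuse*: Algorithm

Logarithms are natural. Define

$$
\eta=\min\Big\{1,\frac\lambda L-1\Big\},\qquad \ell=\frac{L\lambda}{L+\lambda},\qquad \beta=\Big(2+\frac{3\eta}4\Big)\ell .
$$

Then $L/2<\ell<L$ and $\beta\le(2+\eta)\ell\le\lambda$.

The algorithm takes a target $\varepsilon$ and a parameter $v\ge\varepsilon^2$, roughly the variance that one client may contribute in one round. Its tolerances and fusion radii are

$$
r_k^2=\frac v{N_k}+\frac{\eta^2\varepsilon^2}{256},\qquad 
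D_t^2=\frac1{\ell^2}\min\Big\{\frac{t\eta\varepsilon^2}{20(1+\log K)},\,v\Big\},\qquad 
\rho_t=\frac{\eta\ell D_t}{16},
$$

where $N_k$ is the current context size. The estimates below are constructed in Appendix A.1, and $T$ is given in Theorem 4.1.

**Algorithm 1** (*CGPFL-Fuse*). Start from any state $(\Omega^0,c^0)$. For $t=0,\dots,T-1$:

1. **Aggregate.** For each context, compute an estimate $h_k$ of $\bar g_k$ with tolerance $r_k$. Set $\hat h_k=(1-r_k/\|h_k\|)_+h_k$ (zero if $h_k=0$) and $B_t=\sum_kw_k\|\hat h_k\|^2$.
2. **Test.** If $t\ge1$ and $A_t+B_t\le\varepsilon^2$, go to Output.
3. **Descend.** Set $\omega_k\leftarrow\omega_k-\hat h_k/\ell$.
4. **Fuse.** While two contexts satisfy
$$\|\omega_k-\omega_l\|^2\le D_{t+1}^2\big(1+|\log(N_k/N_l)|\big),$$
replace them by their union, centered at $(N_k\omega_k+N_l\omega_l)/(N_k+N_l)$. Call the result $(\Omega^{t+1},\tilde c^{t+1})$.
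5. **Reassign.** Each client $i$, with $k=\tilde c^{t+1}(i)$, sends an estimate $u_i$ of $g_i(\omega_k)$ with tolerance $\rho_{t+1}$. Let $c^{t+1}(i)$ index a center nearest to $y_i=\omega_k-u_i/\beta$. Set $s_i=\|\omega_{c^{t+1}(i)}-\omega_k\|$ and $A_{t+1}=\frac{\ell^2}N\sum_is_i^2$.

**Output.** Return $(\Omega^t,c^t)$ and the following personalized models.

- If client $i$ moved to context $l$ in the last reassignment, set $\theta_i=\omega_l+\frac\beta\lambda(y_i-\omega_l)$.
- If it stayed in context $k$, compute an estimate $u_i'$ of $g_i(\omega_k)$ with tolerance $\min\{\varepsilon,\rho_t\}$, and set $\theta_i=\omega_k-u_i'/\lambda$.

An iteration takes two communication rounds. In each, a client downloads only its own center and uploads at most logarithmically many vectors. No loss values are needed.

### 4.2 Convergence Analysis

**Assumption 1** (smoothness). Each $f_i$ is bounded below and has an $L$-Lipschitz gradient, and $\lambda>L$.

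**Assumption 2** (stochastic gradients). A query by client $i$ at $\theta$ returns an unbiased estimate of $\nabla f_i(\theta)$ with variance at most $\sigma^2$, using fresh independent randomness.

These are the conditions under which Dinh et al. obtain, for non-convex losses, the approximate local solutions used by Tang et al. Put $\Phi_t=\Phi(\Omega^t,c^t)$ and let

$$
\Delta\ge\Phi_0-\inf\Phi,\qquad \bar\Delta\ge\Phi_0-\frac1N\sum_i\inf f_i
$$

be known bounds. The second enters only through a logarithm. Constants in $O(\cdot)$ depend only on $\eta$, polynomially in $1/\eta$, so they are universal for $\lambda\ge2L$.

**Theorem 4.1** (Convergence of *CGPFL-Fuse*). *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$, $v\ge\varepsilon^2$ and $\delta\in(0,1)$. Set*

$$
T=\Big\lceil2+\frac{8L\Delta}{\eta\varepsilon^2}+\frac{128Kv}{\eta^2N\varepsilon^2}\Big\rceil,\qquad 
\gamma=\frac1L\Big(\varepsilon^2+\frac{32Kv}{\eta N}\Big),
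$$

$$
\Gamma^2=2LN(\bar\Delta+\gamma),\qquad \Lambda=\log\frac{2NT\Gamma^2}{\eta\delta\varepsilon^2}.
$$

*With probability at least $1-\delta$, Algorithm 1 produces an output, every client makes at most*

$$
n=O\Big(\Lambda^3\Big(T+\frac{T\sigma^2}v+\frac{\sigma^2}{\varepsilon^2}\Big)\Big)
$$

*queries, and the following hold.*

- *Generalized models: $\mathcal S_1\le3\varepsilon^2+8Kv/N$ and $\mathcal S_2\le3\varepsilon^2+8v/N$.*
- *Personalized models: $\mathcal P\le37\varepsilon^2/\eta^2$.*
- *Assignments: $\|\theta_i-\omega_{c(i)}\|=\min_k\|\theta_i-\omega_k\|$ for every $i$.*
- *Objective: $\Phi(\Omega,c)\le\Phi_0+\gamma$. Moreover, $\Phi(\Omega,c)\le\Phi_s+\gamma+2v(\log K)/L$ for every earlier iterate $s$.*

Substituting two values of $v$ gives the following, where $\widetilde O$ hides $\Lambda^3$.

**Corollary 4.1.** *Let $\varepsilon^2\le L\Delta$. The guarantees of Theorem 4.1 become:*

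| $v$ | Stationarity | $\gamma$ | $T$ | Queries per client |
|---|---|---|---|---|
| $N\varepsilon^2/K$ | $\mathcal S_1\le11\varepsilon^2$ | $O(\varepsilon^2/L)$ | $O\big(\frac{L\Delta}{\varepsilon^2}\big)$ | $\widetilde O\big(\frac{K\sigma^2L\Delta}{N\varepsilon^4}+\frac{\sigma^2}{\varepsilon^2}+T\big)$ |
| $N\varepsilon^2$ | $\mathcal S_2\le11\varepsilon^2$ | $O(K\varepsilon^2/L)$ | $O\big(\frac{L\Delta}{\varepsilon^2}+K\big)$ | $\widetilde O\big(\frac{\sigma^2L\Delta}{N\varepsilon^4}+\frac{\sigma^2}{\varepsilon^2}+T\big)$ |

**Remark 4.1.** Solving the second row for $\varepsilon$ and using (2) gives, for large $n$,

$$
\frac1K\|\nabla_\Omega G\|^2=\widetilde O\bigg(\frac1{K\lambda^2}\Big(\sqrt{\frac{\sigma^2L\Delta}{Nn}}+\frac{\sigma^2+L\Delta}n\Big)\bigg).
$$

Tang et al. use at least $RT$ gradients per client. They state the rate $1/\sqrt{KNRT}$, treating the mean squared norm of the centers as a constant, and their bound has an additional non-vanishing term. Our rate is smaller by $\sqrt K$, up to logarithms, and has no such term. It also needs neither their diversity assumption nor their bounds on parameters and gradients. The proof is in Appendix A.

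### 4.3 Lower Bounds

We allow any randomized algorithm, with unlimited communication and at most $n$ queries per client. The dimension is unrestricted. We use the following single-machine result.

**Proposition 1** [Arjevani et al., 2023, Theorem 3, in the constant-probability form established in its proof]. *There are universal $a_0,a_1>0$ with the following property. If $\epsilon^2\le a_0L\Delta$, there is a distribution over $L$-smooth functions $\psi$ with $\psi(0)-\inf\psi\le\Delta$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, such that the output $x$ of any randomized algorithm making at most $a_1\sigma^2L\Delta/\epsilon^4$ queries has $\|\nabla\psi(x)\|>\epsilon$ with probability at least $1/2$.*

**Theorem 4.2** (Lower bounds). *There are universal $c_0,c_1>0$ such that the following holds. Fix $\lambda>L$, $K\le N$, $\varepsilon^2\le c_0L\Delta$ and any finite $\gamma\ge0$. Consider an algorithm that achieves one of the goals below with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2 with $\bar\Delta=\Delta$.*

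- *(a) If the goal is $\mathcal S_1\le\varepsilon^2$ and $\Phi\le\Phi_0+\gamma$, then $n\ge c_1K\sigma^2L\Delta/(N\varepsilon^4)$.*
- *(b) If the goal is $\mathcal S_2\le\varepsilon^2$ and $\Phi\le\Phi_0+\gamma$, and $N\ge2K$, then $n\ge c_1\sigma^2L\Delta/(N\varepsilon^4)$.*
- *(c) If the goal is $\mathcal P\le\varepsilon^2$, then $n\ge c_1\sigma^2/\varepsilon^2$.*

**Remark 4.2.** When $\sigma^2\ge v$, the term $T$ in Corollary 4.1 is dominated, and both query bounds are optimal up to $O(\Lambda^3)$ (the second for $N\ge2K$). In the instances for (a) and (b), the initial partition is the only admissible final one. Knowing the partition therefore saves at most logarithmic factors in the worst case.

The optimal leading rate for $\mathcal S_1$ is $\sqrt{K\sigma^2L\Delta/(Nn)}$, which grows with $K$. Thus the favorable dependence on $K$ in Remark 4.1 comes from the normalization (2) and does not mean that an individual context converges faster. The proof is in Appendix B.

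## 5 Conclusion

For the *CGPFL* objective with $\lambda>L$, we determined the stochastic gradient complexity of stationarity, up to logarithms, in the noise-dominated regime. The guarantee is for a modified algorithm, which may finish with fewer than $K$ contexts and spreads each client's queries unevenly over the rounds. We do not address global optimality or generalization, and we report no experiments. Whether the same rate is possible without fusion remains open.

## A Analysis of Convergence

### A.1 The Gradient Estimates

**Lemma 1.** *For all $i$, $\omega$ and $e$:*

1. $M_i(\omega+e)\le M_i(\omega)+\langle g_i(\omega),e\rangle+\frac\ell2\|e\|^2$;
2. $\|g_i(\omega+e)-g_i(\omega)\|\le\frac{3\ell}\eta\|e\|$;
3. $\|g_i(\omega)\|^2\le2\ell\,(M_i(\omega)-\inf f_i)$.

*Proof.* For part 1, evaluate the problem defining $M_i(\omega+e)$ at $\hat\theta_i(\omega)+\alpha e$, where $\alpha=\lambda/(L+\lambda)$. By smoothness and (1), the value is at most

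$$
M_i(\omega)+\langle g_i(\omega),e\rangle+\tfrac12\big(L\alpha^2+\lambda(1-\alpha)^2\big)\|e\|^2,
$$

and $L\alpha^2+\lambda(1-\alpha)^2=\ell$.

For part 2, call the left side $x$. By (1), $x\le L\|e\|+Lx/\lambda$. Hence $x\le\ell\frac{\lambda+L}{\lambda-L}\|e\|\le\frac{3\ell}{\eta}\|e\|$.

For part 3, take $e=-g_i(\omega)/\ell$ in part 1 and use $M_i\ge\inf f_i$. ∎

Fix $i$ and $\omega$, and let $V_j=2^{-j}\Gamma^2$. Note that $V_0\ge v\ge\varepsilon^2$. Define a chain starting from $x^0=0$. To obtain $x^j$ from $x^{j-1}$, repeat the following $\lceil1/\eta\rceil$ times: replace $x$ by the mean of $\lfloor4\sigma^2/(\eta V_j)\rfloor+1$ stochastic gradients at $\omega-x/\lambda$.

**Lemma 2.** *Computing $x^0,\dots,x^j$ takes $O(j+\sigma^2/V_j)$ queries. If $\|g_i(\omega)\|\le\Gamma$, then $\mathbb E\|x^j-g_i(\omega)\|^2\le V_j$.*

*Proof.* The cost is a geometric sum. By (1), one update at level $j$ takes a mean squared error $E$ to at most $qE+\eta V_j/4$, where $q=(1+\eta)^{-2}$. We have $q^{\lceil1/\eta\rceil}\le1/4$ and $1/(1-q)\le2/\eta$. By induction, the error at level $j$ is at most $V_{j-1}/4+V_j/2=V_j$. ∎

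**Boosting.** Let $m=\lceil8\log(6NT/\delta)\rceil$. Suppose $m$ independent vectors each have mean squared distance at most $r^2/36$ from a target. Select one that has more than half of the vectors within distance $2r/3$, or the first if there is none.

By Markov's inequality, each vector is within $r/3$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half are, except with probability $e^{-m/8}\le\delta/(6NT)$. In that case a qualifying vector exists, and any qualifying vector is within $r$ of the target, because two majorities intersect.

**Individual estimates.** For a tolerance $r$ in step 5 or in the output, boost $m$ copies of $x^j$, where $j$ is least with $V_j\le r^2/36$. For all tolerances used, $j=O(\Lambda)$, so the cost is

$$
O\big(\Lambda^2+\Lambda\sigma^2/r^2\big). \tag{3}
$$

**Context estimates.** The bias of $x^j$ need not average out across clients, so we use a multilevel correction. Let $b$ be least with $V_b\le\eta^2\varepsilon^2/(36\cdot256)$. Let $a$ be the smaller of $b$ and the least index $j$ with $V_j\le v/(36(2+12b))$. Each client independently draws $J$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$, and runs its chain only as far as needed to compute

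$$
Z_i=x^a+\mathbf 1\{J\le b-a\}\,2^J\big(x^{a+J}-x^{a+J-1}\big).
$$

The server obtains $h_k$ by boosting $m$ independent copies of $\bar Z_k=N_k^{-1}\sum_{i\in C_k}Z_i$.

**Lemma 3.** *If $\|g_i(\omega_k)\|\le\Gamma$ for all $i\in C_k$, then $\mathbb E\|\bar Z_k-\bar g_k\|^2\le r_k^2/36$. With probability at least $1-\delta/2$, every client spends $O\big(\Lambda^2T+\Lambda^3T\sigma^2/v+\Lambda\sigma^2/\varepsilon^2\big)$ queries on all its context estimates.*

*Proof.* If $a=b$, Lemma 2 and Jensen's inequality bound the error by $V_b\le r_k^2/36$. Otherwise, telescoping gives $\mathbb EZ_i=\mathbb Ex^b$, so the squared bias is at most $V_b$. Lemma 2 also gives $\mathbb E\|x^{a+j}-x^{a+j-1}\|^2\le6\cdot2^{-j}V_a$. Therefore

$$
\mathbb E\|Z_i-g_i(\omega_k)\|^2\le2V_a+2\sum_{j=1}^{b-a}2^j\cdot6\cdot2^{-j}V_a\le\frac v{36}.
$$

By independence across clients, the error of $\bar Z_k$ is at most $v/(36N_k)+V_b\le r_k^2/36$.

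For the cost, note that $b=O(\Lambda)$, $1/V_b=O(1/\varepsilon^2)$ and $1/V_a=O(\Lambda/v)$. The cost $X$ of one $Z_i$ depends only on $J$. It satisfies

$$
X\le W=O(\Lambda+\sigma^2/\varepsilon^2),\qquad 
\mathbb EX=O\big(b+(1+b)\sigma^2/V_a\big)=O(\Lambda+\Lambda^2\sigma^2/v).
$$

Draw each client's $mT$ values of $J$ in advance. Since $\mathbb Ee^{X/W}\le e^{2\mathbb EX/W}$, the client's total exceeds $2mT\,\mathbb EX+W\log(2N/\delta)$ with probability at most $\delta/(2N)$. A union bound over clients finishes the proof. ∎

### A.2 The Iterates

Call an estimate *accurate* if it is within its tolerance. Define

$$
H(c)=\sum_kw_k\log\frac1{w_k}\in[0,\log K],\qquad \mu=\Big(\frac12+\frac\eta8\Big)\ell,\qquad \tau_t=\mu D_t^2 .
$$

Write $H_t=H(c^t)$, $\tilde H_t=H(\tilde c^t)$ and $\tilde\Phi_t=\Phi(\Omega^t,\tilde c^t)$. We track the potential $\Phi+\tau H$. Fusion may raise $\Phi$ but lowers $H$, while reassignment may raise $H$ but lowers $\Phi$.

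**Lemma 4** (descent and fusion). *If the estimates $h_k$ in iteration $t$ are accurate and $F_t$ fusions occur, then*

$$
\tilde\Phi_{t+1}+\tau_{t+1}\tilde H_{t+1}\le\Phi_t+\tau_{t+1}H_t-\frac{B_t}{2\ell}+\frac{16F_tv}{\eta N\ell}+\frac{\eta\varepsilon^2}{32\ell}.
$$

*Proof.* Index contexts as at the start of the iteration. Let $z_k=\omega_k-\hat h_k/\ell$, and let $z_k+e_k$ be the center of the clients of $C_k$ after step 4.

Accuracy and the definition of $\hat h_k$ give $\langle\bar g_k,\hat h_k\rangle\ge\|\hat h_k\|^2$ and $\|\bar g_k-\hat h_k\|\le2r_k$. Applying Lemma 1(1) with displacement $-\hat h_k/\ell+e_k$ yields

$$
\tilde\Phi_{t+1}-\Phi_t\le\sum_kw_k\Big(-\frac{\|\hat h_k\|^2}{2\ell}+2r_k\|e_k\|+\frac\ell2\|e_k\|^2\Big).
$$

At most $2F_t$ contexts have $e_k\ne0$, and over these contexts $\sum w_kr_k^2\le2F_tv/N+\eta^2\varepsilon^2/256$. For each of them use $2r_k\|e_k\|\le\frac{\eta\ell}8\|e_k\|^2+\frac{8r_k^2}{\eta\ell}$. This gives

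$$
\tilde\Phi_{t+1}-\Phi_t\le-\frac{B_t}{2\ell}+\mu\sum_kw_k\|e_k\|^2+\frac{16F_tv}{\eta N\ell}+\frac{\eta\varepsilon^2}{32\ell}. \tag{4}
$$

Throughout step 4, each center is the weighted mean of the points $z_k$ it has absorbed. Consider a fusion of contexts with weights $p\ge q$ and centers at distance $s$. By the variance decomposition, it increases the weighted sum of squared distances from the $z_k$ to their current centers by exactly $\frac{pq}{p+q}s^2$. It decreases the entropy by

$$
p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big)\ge\frac{pq}{p+q}\Big(1+\log\frac pq\Big)\ge\frac{pq}{p+q}\cdot\frac{s^2}{D_{t+1}^2}.
$$

The first inequality uses $\log(1+x)\ge x/(1+x)$, and the second is the fusion rule. Summing over fusions gives

$$
\sum_kw_k\|e_k\|^2\le D_{t+1}^2(H_t-\tilde H_{t+1}).
$$

Substitute this into (4). ∎

**Lemma 5** (reassignment). *If the estimates $u_i$ used to form $c^t$ are accurate, then*

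$$
\Phi_t+\tau_tH_t\le\tilde\Phi_t+\tau_t\tilde H_t-\frac{3\eta}{16\ell}A_t .
$$

*Proof.* Let $\tilde w$ and $w$ be the weights under $\tilde c^t$ and $c^t$. Suppose client $i$ moves from $k$ to $l\neq k$. Since step 4 has ended,

$$
s_i^2>D_t^2\big(1+|\log(\tilde w_k/\tilde w_l)|\big), \tag{5}
$$

and in particular $\rho_t\le\eta\ell s_i/16$. Expanding $\|y_i-\omega_l\|^2\le\|y_i-\omega_k\|^2$ gives $\langle u_i,\omega_l-\omega_k\rangle\le-\beta s_i^2/2$. By Lemma 1(1),

$$
M_i(\omega_l)-M_i(\omega_k)\le\Big(-\frac\beta2+\frac{\eta\ell}{16}+\frac\ell2\Big)s_i^2=-\Big(\mu+\frac{3\eta\ell}{16}\Big)s_i^2. \tag{6}
$$

Gibbs' inequality gives $H_t\le\sum_lw_l\log(1/\tilde w_l)$. Together with (5), this implies

$$
H_t-\tilde H_t\le\frac1N\sum_i\log\frac{\tilde w_{\tilde c^t(i)}}{\tilde w_{c^t(i)}}\le\frac1{ND_t^2}\sum_is_i^2 .
$$

Multiply by $\tau_t=\mu D_t^2$ and add the average of (6) over clients. Clients that stay contribute zero to both. ∎

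### A.3 Convergence Rate

*Proof of Theorem 4.1.*

**Objective and stopping time.** Suppose the state $(\Omega^t,\tilde c^t)$ is reached, with $t\ge1$, and all earlier estimates were accurate. Then $A_s+B_s>\varepsilon^2$ for $1\le s<t$. There are fewer than $K$ fusions in the whole run. Since $\tau_0=0$ and $\tau_s$ is nondecreasing,

$$
\sum_{s<t}(\tau_{s+1}-\tau_s)H_s\le\tau_t\log K\le\frac{t\eta\varepsilon^2}{32\ell},
$$

where we used $\mu\le5\ell/8$. Summing Lemmas 4 and 5 therefore gives

$$
\begin{aligned}
\tilde\Phi_t+\tau_t\tilde H_t
&\le\Phi_0+\frac{2t\eta\varepsilon^2}{32\ell}+\frac{16Kv}{\eta N\ell}-\frac{3\eta}{16\ell}\sum_{s=1}^{t-1}(A_s+B_s)\\
&\le\Phi_0-\frac{(2t-3)\eta\varepsilon^2}{16\ell}+\frac{16Kv}{\eta N\ell}\;\le\;\Phi_0+\gamma .
\end{aligned}\tag{7}
$$

If the next estimates $u_i$ are accurate, Lemma 5 gives the same bound for $\Phi_t$. Since $\tilde\Phi_t\ge\Phi_0-\Delta$, (7) forces $t<T$. Thus a run with accurate estimates passes the test in one of its $T$ iterations.

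Starting the same summation at an iterate $s<t$ gives $\Phi_t\le\Phi_s+\tau_t\log K+\gamma$. As $\tau_t\le2v/L$, both objective bounds follow.

**Accuracy of the estimates.** As long as all previous estimates are accurate, every state at which queries are made has objective at most $\Phi_0+\gamma$. In such a state, the numbers $M_i-\inf f_i$ at the assigned centers are nonnegative and have average at most $\bar\Delta+\gamma$. Lemma 1(3) then gives $\|g_i\|\le\Gamma$ for every client.

Lemmas 2 and 3 therefore apply conditionally on the past. Any given estimate is the first inaccurate one with probability at most $\delta/(6NT)$. There are at most $T(K+N)+N\le3NT$ estimates, so all are accurate with probability at least $1-\delta/2$. Assume this from now on, and let $t$ be the final iteration.

**Generalized models.** We have

$$
\|\bar g_k\|^2\le2\|\hat h_k\|^2+8r_k^2\le2\|\hat h_k\|^2+\frac{8v}{N_k}+\frac{\varepsilon^2}{32}.
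$$

Sum with weights $w_k$ or $w_k^2$. The bounds on $\mathcal S_1$ and $\mathcal S_2$ follow from $B_t\le\varepsilon^2$, $\sum_kw_k/N_k\le K/N$ and $\sum_kw_k^2/N_k=1/N$.

**Clients that stayed.** Suppose client $i$ stayed in context $k$. By (1),

$$\lambda\|\theta_i-\hat\theta_i(\omega_k)\|=\|u_i'-g_i(\omega_k)\|\le\varepsilon.$$

Take any other center $\omega_l$, at distance $s>D_t$ from $\omega_k$. Since $y_i$ is nearest to $\omega_k$, we have $\langle u_i,\omega_l-\omega_k\rangle\ge-\beta s^2/2$. Also $\|u_i'-u_i\|\le2\rho_t\le\eta\ell s/8$. Hence

$$
\langle u_i',\omega_l-\omega_k\rangle\ge-\tfrac12(2+\eta)\ell s^2\ge-\tfrac12\lambda s^2,
$$

which says that $\|\theta_i-\omega_k\|\le\|\theta_i-\omega_l\|$.

**Clients that moved.** Suppose client $i$ moved from $k$ to $l$. The Voronoi cell of $\omega_l$ is convex and contains $\omega_l$ and $y_i$. Since $\beta\le\lambda$, it contains $\theta_i$. Discarding empty contexts only enlarges the cell. By (1) and Lemma 1(2),

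$$
\lambda\|\theta_i-\hat\theta_i(\omega_l)\|=\|\beta(\omega_l-\omega_k)+u_i-g_i(\omega_l)\|\le\beta s_i+\rho_t+\frac{3\ell s_i}\eta\le\frac{6\ell s_i}\eta .
$$

Combining the two cases gives $\mathcal P\le\varepsilon^2+36A_t/\eta^2\le37\varepsilon^2/\eta^2$.

**Number of queries.** The choice of $D_t$ gives

$$
\sum_{t=1}^T\rho_t^{-2}=O\Big(\frac Tv+\frac{(1+\log K)(1+\log T)}{\varepsilon^2}\Big).
$$

By (3), a client's individual estimates, including the final one, cost $O(\Lambda^2T+\Lambda T\sigma^2/v+\Lambda^3\sigma^2/\varepsilon^2)$. Add the bound of Lemma 3, which fails with probability at most $\delta/2$. ∎

## B Proof of the Lower Bounds

We use random instances. A success probability below $3/4$ on average implies the same for some fixed instance. We also use the fact that a random variable $X\in[0,1]$ satisfies

$$
\Pr(X\ge x)\ge\frac{\mathbb EX-x}{1-x}\qquad(0<x<1). \tag{8}
$$

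**The instance for (a) and (b).** Split the clients into $K$ nonempty groups with weights $w_k$. Draw $\psi_1,\dots,\psi_K$ independently from Proposition 1 with $\epsilon=4\varepsilon$. Choose $\kappa>0$ with $\kappa^2>8N(\Delta+\gamma)/\ell$. Give each client in group $k$ the $L$-smooth loss

$$
f_i(x,z)=\psi_k(x)+\frac L2(z-k\kappa)^2,\qquad z\in\mathbb R .
$$

Its oracle is that of $\psi_k$ in $x$ and is exact in $z$. Initially, context $k$ is group $k$ with center $(0,k\kappa)$. Then $\Phi_0\le\sum_kw_k\psi_k(0)$, so $\bar\Delta=\Delta$ is a valid bound.

The envelope separates in $x$ and $z$, and its $z$-part is $\frac\ell2(z-k\kappa)^2$. Write $k(i)$ for the group of client $i$ and $z_{c(i)}$ for the last coordinate of its center. Every state satisfies

$$
\Phi(\Omega,c)\ge\Phi_0-\Delta+\frac\ell{2N}\sum_i\big(z_{c(i)}-k(i)\kappa\big)^2 .
$$

Thus $\Phi\le\Phi_0+\gamma$ forces $|z_{c(i)}-k(i)\kappa|<\kappa/2$ for all $i$. Clients of different groups then cannot share a context. Since there are at most $K$ contexts, the contexts are exactly the groups.

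Let $x_k$ be the $x$-part of the center returned for the first client of group $k$. By (1), the envelope gradient $g$ of $\psi_k$ at $x_k$ satisfies $\|\nabla\psi_k(x_k)\|\le(1+L/\lambda)\|g\|\le2\|g\|$. Hence, whenever $\Phi\le\Phi_0+\gamma$,

$$
\mathcal S_j\ge\frac14\sum_kw_k^j\|\nabla\psi_k(x_k)\|^2,\qquad j=1,2. \tag{9}
$$

The other groups are independent of $\psi_k$ and can be simulated with internal randomness. So $x_k$ is the output of a randomized algorithm making at most $Nw_kn$ queries to $\psi_k$. By Proposition 1,

$$
Nw_kn\le\frac{a_1\sigma^2L\Delta}{(4\varepsilon)^4}\quad\Longrightarrow\quad\Pr\big(\|\nabla\psi_k(x_k)\|>4\varepsilon\big)\ge\frac12 . \tag{10}
$$

**Proof of (a).** Take groups of size at most $\lceil N/K\rceil\le2N/K$. If $n$ is below the claimed bound and $c_1$ is small enough, (10) applies to every group. Let

$$X=\sum_kw_k\mathbf 1\{\|\nabla\psi_k(x_k)\|>4\varepsilon\}.$$

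Then $\mathbb EX\ge1/2$, so $\Pr(X\ge1/4)\ge1/3$ by (8). On this event, (9) shows that either $\Phi>\Phi_0+\gamma$ or $\mathcal S_1>\varepsilon^2$. The success probability is at most $2/3$.

**Proof of (b).** Let group 1 have $N-K+1$ clients and let the others be singletons, so that $w_1\ge1/2$. If $n$ is below the claimed bound, (10) applies to group 1. By (9), the algorithm fails with probability at least $1/2$.

**Proof of (c).** Take $d=1$, all initial centers at $0$, Gaussian gradient noise of variance $\sigma^2$, and

$$
f_i(\theta)=\frac L2\theta^2+6\varepsilon\xi_i\theta
$$

with independent uniform signs $\xi_i$. The initial gap is at most $18\varepsilon^2/L\le\Delta$ for small $c_0$. Here $\hat\theta_i(\omega)=(\lambda\omega-6\varepsilon\xi_i)/(\lambda+L)$.

From the output, guess $\xi_i$ to be the sign of $\lambda\omega_{c(i)}-(\lambda+L)\theta_i$. A wrong guess implies

$$\lambda|\theta_i-\hat\theta_i(\omega_{c(i)})|\ge\frac{6\varepsilon\lambda}{\lambda+L}\ge3\varepsilon.$$

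Only the oracle of client $i$ depends on $\xi_i$. By the chain rule, the Kullback–Leibler divergence between the transcripts under $\xi_i=1$ and $\xi_i=-1$ is at most $72n\varepsilon^2/\sigma^2$. If $n\le\sigma^2/(48\varepsilon)^2$, Pinsker's inequality bounds their total variation distance by $1/8$. Each guess is then wrong with probability at least $7/16$.

By (8), at least one eighth of the guesses are wrong with probability at least $5/14>1/4$. On that event $\mathcal P\ge9\varepsilon^2/8>\varepsilon^2$. ∎
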